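\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Et}{\tilde{\mathbf{E}}}
\newcommand{\Pt}{\tilde{\mathbf{P}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Positive versus Negative Feedback in Sequential Choice Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what each kind of feedback is worth in \emph{sequential choice bandits with feedback}. A user approves an action below her threshold with probability $p_1$, complains about an action above it with probability $p_2$, and is otherwise silent. We determine the least loss of a platform with effective horizon $H$, relative to one that knows the threshold. If the patience budget $B$ is at least of order $\log H$ and $p_2>0$, this loss is $(\bar r/p_2)\log_2\log_2H+O(1)$ for every fixed $p_1<1$, where $\bar r$ is the mean reward at the threshold. Hence positive feedback is worth only a constant unless it is almost certain. We give a formula that is accurate to an additive constant uniformly in $p_1$, and an algorithm that attains it without knowing $p_1$ or $p_2$. If $p_2=0$, the loss is exponentially larger, namely $2\bar r\log H/\log\frac1{1-p_1}+O(\log\log H)$, and the two regimes meet at $p_2\approx1/\log H$. Finally, for fixed $B$ we show that the largest fraction of users who can be served with a prescribed loss tends to a binomial tail in $B$ and $p_2$, whatever the value of $p_1<1$.
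\end{abstract}

\section{Introduction}
A news application that tunes the number of notifications sent to a reader hears from her in two ways. She may open a notification, which shows that the current rate is acceptable. She may ask for fewer, which shows that it is not. Often she does neither, and if she is annoyed too many times she leaves. The designer can make either response more frequent, for example by adding a ``like'' button or a ``show me less'' button, and would like to know which one matters.

A manager who sets the workload of an employee faces the same choice. The manager can encourage the employee to say when the load is fine, or to say when it is too heavy. If either report were perfectly reliable, the other would be redundant. This suggests that the two are substitutes. We show that they are far from being so.

\subsection{Sequential Choice Bandits}
We use the model of \citet{rangi}. Each of $N$ users has a threshold $\theta\in(0,1)$, drawn independently from a distribution $F$. In round $t$ of its interaction with a user, the platform performs an action $y_t\in[0,1]$. It earns $r(y_t)$ if $y_t\le\theta$. Otherwise it earns nothing, and we call the round a \emph{crossing}. Let $K_t$ be the number of crossings in the first $t$ rounds. The user tolerates $B$ crossings and abandons the platform at the next one.

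\subsection{Feedback models}
The platform does not see its rewards. An action $y_t\le\theta$ produces a \emph{positive feedback} with probability $p_1$, and a crossing produces a \emph{negative feedback} with probability $p_2$, independently over rounds. In all other cases the user is \emph{silent}. We write $q_i=1-p_i$. This is the \emph{soft feedback} model. If $p_1=1$ or $p_2=1$, the platform can recognize every crossing, which is the \emph{hard feedback} model.

\subsection{Objective function}
The platform maximizes the sum over the users of
\begin{equation}\label{eq:obj}
\E\Big[\sum_{t\ge1}\gamma^{t-1}r(y_t)\one(y_t\le\theta,\ K_t\le B)\Big],
\end{equation}
where $\gamma<1$ is the discount factor. We call $H=1/(1-\gamma)$ the horizon, and assume $H\ge4$. A platform that knew $\theta$ would earn $H\bar r$ per user, where $\bar r=\E r(\theta)$. Our object is the gap $X^*$ between $H\bar r$ and the supremum of \eqref{eq:obj}. Throughout, $\log$ has base two.

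\subsection{Key novel aspects of the problem}
First, the regret of \citet{rangi} is measured against an oracle that is subject to the same $p_1$ and $p_2$ as the learner. The cost of missing feedback is borne by both, so the regret does not measure it. Second, silence is evidence about the threshold, and the residual patience is hidden. A lower bound must therefore cover policies that use the whole history, and not only an uncertainty interval. Third, an action just below the threshold is almost free and can be repeated until it is approved. Positive feedback is thus available in almost unlimited amounts, and one has to show that it still does not help.

\subsection{Contributions}
Our first three results hold when $B$ is at least a constant times $\log H$. For $p_2>0$ we prove, uniformly in $p_1\in[0,1]$, that
\begin{equation}\label{eq:main}
X^*=\bar r\,\Psi(H)+O(1),\qquad
\Psi(H)=\log\lambda+\frac1{p_2}\log\frac{\log H}{\lambda},\qquad
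\lambda=\min\Big\{\log H,\ \log\frac2{q_1}\Big\}.
\end{equation}
The coefficient of $\bar r\log\log H$ is $1/p_2$ for every fixed $p_1<1$, and it jumps to $1$ at $p_1=1$.

For $p_2=0$ and $0<p_1<1$ we prove that $X^*=2\bar r\log H/\log(1/q_1)+O(\log\log H)$. We then join the two regimes: for fixed $0<p_1<1$ and uniformly in $p_2$, the order of $X^*$ is $\log(1+p_2\log H)/p_2$.

Finally, let $B$ and $p_1<1$ be fixed. We show that the largest fraction of users whose loss can be kept below a level $\Lambda$, with $H^{1/2^k}\ll\Lambda\ll H^{1/2^{k-1}}$, tends to $\PP(\mathrm{Bin}(B,p_2)\ge k)$.

\section{Related Work}
\citet{schmit} introduce threshold learning with abandonment, and show that a constant action is optimal when $B=0$. \citet{rangi} add the patience budget and soft feedback. They study the growth of the regret with $N$ at a fixed discount factor, and their rate does not distinguish the two kinds of feedback. We study the optimal value itself, and we are not aware of an earlier comparison of the roles of $p_1$ and $p_2$ in it.

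With hard feedback, unlimited patience and $r(y)=y$, our problem is pricing for a buyer with a fixed unknown valuation. \citet{kl} prove that the regret over $T$ rounds is $\Theta(\log\log T)$. Their cautious search scans a grid upwards and squares the step after each rejection. All our algorithms are built on it, and we claim no novelty for the orders of growth under hard feedback. Their argument relies on the seller recognizing each rejection. In our setting a crossing can look exactly like an accepted action.

The closest work with random feedback is that of \citet{ccp}, who adapt cautious search to buyers with finitely many unknown valuations. For two valuations and a fixed revenue gap, their regret is $O(\log T\log\log T)$, without knowledge of the probabilities. The valuations $0$ and $\theta$ give the information pattern of our case $p_2=0$. For this pattern, with $p_1$ known, we find the exact order and the leading constant. Their model has no signal that certifies a crossing, and it is this signal that brings the loss down to $\log\log H$. \citet{kalu} obtain regret $O(C+\log T)$ when a known number $C$ of answers is corrupted. In contrast, a constant fraction of our answers is missing.

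Our setting also differs from noisy binary search \citep{bz,kk,gp}, where sharp constants are known but all queries have the same cost. There, reflecting the interval exchanges the two answers, so neither can be the more valuable one. We borrow from that literature the idea of detecting an error late and going back \citep{feige}. Our lower bounds use changes of measure in the tradition of \citet{lr}. Their intuition comes from \citet{verdu}: when a channel has a free input, an output that this input cannot produce carries unbounded information per unit cost, through its timing.

\section{The Personalization Loss}
We use two assumptions.

\noindent\textit{Assumption 1:} The reward $r$ maps $[0,1]$ into $[0,1]$, and $c_r(y-x)\le r(y)-r(x)\le L_r(y-x)$ for all $x\le y$, where $c_r>0$.

\noindent\textit{Assumption 2:} The distribution $F$ has a density $f$ with $0<L_c\le f\le L_h$.

These are the assumptions of \citet{rangi}, together with a normalization of $r$ and the slope $c_r$. A condition like the latter is needed for lower bounds, since with a constant reward the action $0$ loses nothing. Our upper bounds use neither $c_r$ nor Assumption 2.

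A \emph{policy} chooses $y_t$ from the past feedback of the user and an independent random seed. It may depend on $F,r,p_1,p_2,B$ and $\gamma$. Nothing is earned after abandonment, so observing it is of no use for that user. We therefore let the actions and the feedback continue fictitiously after it.

\begin{definition}
The personalization loss of a user is the random variable
\[
X=\sum_{t\ge1}\gamma^{t-1}\big(r(\theta)-r(y_t)\one(y_t\le\theta,\ K_t\le B)\big).
\]
The optimal loss $X^*$ is the infimum of $\E X$ over all policies.
\end{definition}

For a given user, the thresholds and the feedback coins of the other users act as a random seed. Hence every algorithm for $N$ users has total expected loss at least $NX^*$, and it suffices to study one user. All constants below may depend on $c_r,L_r,L_c$ and $L_h$. Any other dependence is shown in the statements.

\section{Cautious Search with Soft Feedback}
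We present three algorithms. The first two share a sequence of grids. Let $h=\lceil\log H\rceil$, and let $J$ be the least $j$ with $2^j+j-1\ge h$. Set $w_j=2^{1-j-2^j}$ for $0\le j<J$, and $w_J=2^{-h}$. At \emph{level} $j<J$, an interval of length $w_j$ is cut into $M_j=w_j/w_{j+1}$ equal parts. We have $w_0=1$ and $M_j\le2^{2^j+1}$, with equality for $j\le J-2$. Moreover,
\begin{equation}\label{eq:grid}
\lfloor\log\log H\rfloor\le J\le\lceil\log\log H\rceil,\qquad M_jw_j\le2^{2-j},\qquad Hw_J\le1.
\end{equation}

\medskip\noindent\textit{Personalized policy with negative feedback}\\
Three-Stage Search (Algorithm~\ref{alg:tss}) first reads silence as a crossing, while checking that safe actions are still being approved. When a check fails, it goes back to an interval that is certified by a negative feedback. From then on it ignores positive feedback.

\begin{algorithm}[ht]
\caption{Three-Stage Search (TSS)}\label{alg:tss}
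\textbf{Stage 1.} Set $j=0$ and $\ell=\ell_0=0$. Repeat the following two steps.
\begin{itemize}
\item \emph{Check.} Perform $\ell$. If the user is silent, go to Stage 2.
\item \emph{Probe} (only if $j<J$). Perform $\ell+w_{j+1}$. If the feedback is positive, increase $\ell$ by $w_{j+1}$. If it is not positive, or if now $\ell+w_{j+1}=\ell_j+w_j$, set $\ell_{j+1}=\ell$ and increase $j$ by one.
\end{itemize}
\textbf{Stage 2.} For $k=j,j-1,\dots,1$, perform $\ell_k+w_k$ once. Stop at the first negative feedback and keep that $k$. If there is none, set $k=0$.

\smallskip
\textbf{Stage 3.} Set $\ell=\ell_k$.
\begin{itemize}
\item For $j=k,\dots,J-1$: go through $\ell,\ell+w_{j+1},\dots,\ell+(M_j-1)w_{j+1}$ in order, performing each $j+1$ times, and stop at the first negative feedback. If it is received at $\ell$, restart Stage 3. Otherwise set $\ell$ to the last action performed $j+1$ times without negative feedback.
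\item At level $J$: perform $\ell$ until a negative feedback is received, and then restart Stage 3.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:neg}
Let $p_2>0$, and let $\Psi$ be as in \eqref{eq:main}, with $\lambda=\log H$ if $p_1=1$. There is $C=C(p_2)$ such that the following hold for all $p_1\in[0,1]$ and $H\ge4$.
\begin{enumerate}
\item[(i)] If $B\ge C\log H$, then TSS satisfies $\E[X\mid\theta]\le r(\theta)\Psi(H)+C$ for every $\theta$.
\item[(ii)] For every $B\le\infty$, we have $X^*\ge\bar r\,\Psi(H)-C$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:neg}.
\end{proof}

The formula can be read level by level. There are about $\log\log H$ levels. The first $\log\lambda$ are so short that every accepted action in them is likely to be approved, and each costs one crossing. Each later level costs $1/p_2$ crossings. To close a fraction $\alpha$ of the gap between soft and hard feedback by raising $p_1$, one needs $1-p_1\approx2^{-(\log H)^\alpha}$.

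\medskip\noindent\textit{Personalized policy when negative feedback is rare}\\
Without negative feedback, the only evidence of a crossing is a long silence. Repeated Search (Algorithm~\ref{alg:rs}) uses $p_1\in(0,1)$ to decide how long it must be. Let
\[
n_j=\big\lceil 2\log(2M_j)/\log(1/q_1)\big\rceil .
\]

\begin{algorithm}[ht]
\caption{Repeated Search (RS)}\label{alg:rs}
Set $\ell=0$. For $j=0,\dots,J-1$, carry out the following step at most $M_j$ times.
\begin{itemize}
\item Perform $\ell+w_{j+1}$ until some feedback is received, but at most $n_j$ times. If a positive feedback is received, increase $\ell$ by $w_{j+1}$. Otherwise end level $j$.
\end{itemize}
If all $M_j$ steps of a level receive positive feedback, restart the algorithm. At level $J$, perform $\ell$ forever.
\end{algorithm}

\begin{theorem}\label{thm:pos}
Let $p_2=0$ and $0<p_1<1$. There is $C=C(p_1)$ such that the following hold for all $H\ge4$.
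\begin{enumerate}
\item[(i)] If $B\ge C\log H$, then RS satisfies $\E[X\mid\theta]\le \dfrac{2r(\theta)\log H}{\log(1/q_1)}+C\log\log H$ for every $\theta$.
\item[(ii)] For every $B\le\infty$, we have $X^*\ge \dfrac{2\bar r\log H}{\log(1/q_1)}-C\log\log H$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pos}.
\end{proof}

A silent crossing is worth $\log(1/q_1)$ bits. The platform needs $\log H$ bits to locate the threshold, and another $\log H$ bits to exclude a much higher threshold whose owner happened to stay silent. This explains the factor two. The next theorem shows how frequent negative feedback must be to change the order of the loss. Let
\[
\Delta(H)=\int_0^{\log H}\frac{dx}{1+p_2x},
\]
which is $\ln(1+p_2\log H)/p_2$ for $p_2>0$, and $\log H$ for $p_2=0$.

\begin{theorem}\label{thm:cross}
Let $0<p_1<1$. There is $C=C(p_1)$ such that for all $p_2\in[0,1]$, $H\ge C$ and $B\ge C\log H$,
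\[
\Delta(H)/C\le X^*\le C\Delta(H).
\]
The upper bound is attained by RS.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cross}.
\end{proof}

In particular, $X^*=o(\log H)$ if and only if $p_2\log H\to\infty$.

\medskip\noindent\textit{Personalized policy with fixed patience}\\
When $B$ is fixed, some users leave before they have ever complained. The natural question is then how many users can be served well. Fixed-Patience Search (Algorithm~\ref{alg:fps}) tries to collect $k$ negative feedbacks from each user.

\begin{algorithm}[ht]
\caption{Fixed-Patience Search (FPS) with target $k$}\label{alg:fps}
Set $R=\lceil H^{1/2^k}\rceil$, $d_j=R^{1-2^j}$ and $\ell=0$.
\begin{itemize}
\item For $j=0,\dots,k-1$: go through $\ell+d_{j+1},\ell+2d_{j+1},\dots,\ell+d_j$ in order, performing each $B$ times. At the first negative feedback, received at $y$ say, set $\ell=y-d_{j+1}$ and end level $j$.
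\item Then perform $\ell$ forever.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:fixed}
Let $B<\infty$, $k\ge1$, $p_1<1$ and $\pi_k=\PP(\mathrm{Bin}(B,p_2)\ge k)$. There is $C=C(B,k,p_1)$ such that the following hold for all $p_2\in[0,1]$ and $H\ge4$.
\begin{enumerate}
\item[(i)] FPS satisfies $\PP(X\le CH^{1/2^k}\mid\theta)\ge\pi_k$ for every $\theta$.
\item[(ii)] Every policy satisfies $\PP(X\le\Lambda)\le\pi_k+C\Lambda/H^{1/2^{k-1}}$ for all $\Lambda\ge1$.
\end{enumerate}
Hence, if $\Lambda/H^{1/2^k}\to\infty$ and $\Lambda/H^{1/2^{k-1}}\to0$ as $H\to\infty$, the supremum of $\PP(X\le\Lambda)$ over all policies tends to $\pi_k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

For example, let $B=10$ and $p_2=0.3$. For every $p_1<1$, the limiting fractions for the loss levels $H^{0.6}$, $H^{0.3}$ and $H^{0.15}$ are about $97\%$, $85\%$ and $62\%$. For $p_1=1$ they are all $100\%$, since FPS can then treat silence as negative feedback. Part (ii) with $k=1$ also shows that $X^*$ is of order $H$ when $B$ is fixed and $p_1,p_2<1$. Thus Theorems~\ref{thm:neg}--\ref{thm:cross} do need a budget that grows with $H$. We make no claim about the constant in front of $H$.

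\subsection{Merits of the algorithms}
The only input of TSS is $\gamma$. It serves each user separately, so there is no exploration set and no waiting time. For $p_2>0$ and $B\ge C\log H$, Theorem~\ref{thm:neg} shows that its total reward is within $2CN$ of that of any algorithm, including one that knows $F$, $p_1$ and $p_2$. The total reward itself is of order $NH$. Therefore, everything that can be learned across users is worth a bounded number of rounds per user, uniformly in the horizon. Like TSS, FPS needs no knowledge of $F$, $r$, $p_1$ or $p_2$.

\subsection{Key Technical Contributions}
The main step is Theorem~\ref{thm:double} in the appendix, which holds for every policy. We compare the feedback sequence with a reference law that does not depend on $\theta$. Under this comparison, all accepted actions together reveal at most one bit about $\theta$. A silent crossing reveals at most $\log(2/q_1)$ bits, and a reported crossing in round $t$ reveals about $\log t$ bits. On the other hand, a policy can reach round $t$ with small loss only if it already has about $\log t$ bits. So a reported crossing at most doubles the information, while a silent one adds a constant.

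On the algorithmic side, Stage 1 of TSS trusts positive feedback without knowing its reliability. It is misled with probability proportional to $q_1$, and it finds out after about $1/q_1$ rounds. These two factors cancel, which makes the bound uniform in $p_1$.

\section{Conclusion}
We determined what positive and negative feedback are worth to a platform with a long horizon. For patient users, the leading term of the loss is inversely proportional to $p_2$ and does not depend on $p_1<1$. Without negative feedback the loss is exponentially larger. For users with fixed patience, the fraction that can be served with a given accuracy is again set by $p_2$ and not by $p_1$.

Two questions remain open. The first is the exact constant in the window where $p_2\log H$ is bounded, for which Theorem~\ref{thm:cross} gives only the order. The second is which fractions of users can be served at several loss levels by one policy, since Theorem~\ref{thm:fixed} treats one level at a time.

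\appendix
\section{Theorems and Proofs}
We generate negative feedback from independent Bernoulli$(p_2)$ variables $\xi_1,\xi_2,\dots$, where the $i$th crossing is reported if $\xi_i=1$. The event $\{K_t\ge i\}$ is independent of $\xi_i$. Let
\[
S_t=\sum_{i\le t}(\theta-y_i)^+,\qquad D_t=\sum_{i\le t}|\theta-y_i|\le S_t+K_t,\qquad U=\sum_{t\ge1}\gamma^{t-1}(\theta-y_t)^+ .
\]
The value of $C$ may change from line to line. For upper bounds we fix $\theta$ and use
\begin{equation}\label{eq:up}
X\le r(\theta)K_\infty+L_rU+H\one(K_\infty>B).
\end{equation}

For lower bounds we condition on the seed, so that the policy is deterministic. Whether or not the user has left, the undiscounted loss of round $t$ is at least
\begin{equation}\label{eq:round}
r(\theta)\one(y_t>\theta)+c_r(\theta-y_t)^+ .
\end{equation}
Let $\Pt$ be the law of the interaction when $\theta$ has density $rf/\bar r$. Since $r(\theta)\ge c_r\theta$, this density is at most $\tilde L=2L_h/(c_rL_c)$, and it is at least $c_rL_c/2$ on $[1/2,1]$. Put $e_T=\Et[K_T+c_rS_T]$, which is nonnegative and nondecreasing in $T$. Let $\tau$ be a geometric variable with $\PP(\tau\ge t)=\gamma^{t-1}$. From \eqref{eq:round} and $r\le1$,
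\begin{equation}\label{eq:low}
\E X\ge\bar r\,\E e_\tau,\qquad\text{and}\qquad \PP(\tau\le x)\le x/H\quad\text{for all }x\ge0 .
\end{equation}
Finally, for given actions $y_1,\dots,y_t$, the inequality $D_t\le A$ forces $\theta$ to lie within $A/t$ of their average. Hence
\begin{equation}\label{eq:leb}
\text{the set }\{\theta:D_t\le A\}\text{ has Lebesgue measure at most }2A/t .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:neg}}\label{app:neg}
\begin{proof}[Proof of (i)]
A \emph{false silence} is a silence at an action $y\le\theta$. Let $i^*$ be the level of Stage 1 at which the first false silence occurs, with $i^*=J$ if there is none before level $J$. The intervals $I_j=[\ell_j,\ell_j+w_j)$ are nested, $\ell\le\theta$ throughout Stage 1, and $\theta\in I_j$ for all $j\le i^*$. If $p_1=1$, then Stage 1 never ends, and we put $k=J$.

\emph{Stages 1 and 2.} Each level below $i^*$ contains at most one crossing, since a crossing ends the level. There is no further crossing in Stage 1. Indeed, level $J$ has no probes, a false silence at a check ends the stage, and a false silence at a probe makes that probe an upper bound on all later actions of the stage. So Stage 1 has at most $i^*$ crossings.

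Level $j<J$ lasts at most $2M_j$ rounds. Let $m=\lfloor\log\lambda\rfloor\le J$. For $j<m$ we get $\PP(i^*\le j)\le q_1\sum_{i\le j}2M_i\le8q_12^{2^j}$. The sum of these bounds over $j<m$ is at most $16q_12^\lambda\le32$. Therefore
\begin{equation}\label{eq:istar}
\E i^*\ge\log\lambda-33 .
\end{equation}
Stage 2 has at most $1/p_2$ crossings in expectation, and it ends with $\theta\in I_k$. Its actions with index at most $i^*$ are crossings. Thus $\PP(k\le i^*-d)\le q_2^d$, and $\E k\ge\E i^*-1/p_2$.

By \eqref{eq:grid}, the rounds up to and including the first false silence contribute at most $\sum_j2M_jw_j+Hw_J\le17$ to $U$. If that silence occurs at a check, Stage 2 contributes nothing. It occurs at a probe of level $i$ with probability at most $q_1M_i$. In that case the number of later checks has mean $1/q_1$. This number bounds both the number of later probes and the number of actions of Stage 2 with index above $i$. All these actions are at least $\ell_i>\theta-w_i$. Their expected contribution to $U$ is therefore at most $\sum_iq_1M_i\cdot3w_i/q_1\le24$.

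\emph{Stage 3.} We condition on the first two stages. Call each run of Stage 3 an \emph{attempt}, and the execution of one level in an attempt a \emph{pass}. A pass contains at most one negative feedback. By induction, $\theta<\ell+w_j$ at the start of every pass of level $j$. So an attempt contributes at most $\sum_j(j+1)M_jw_j+Hw_J\le17$ to $U$.

A pass \emph{errs} if it starts with $\ell\le\theta$ and ends with $\ell>\theta$. At level $j$ this requires $j+1$ silences at the first action above $\theta$, which has probability at most $q_2^{j+1}$. So an attempt has no error with probability at least
\[
\rho=\prod_{j\ge0}(1-q_2^{j+1})>0 .
\]
Such an attempt lasts forever and contains at most $J-k$ negative feedbacks. The expected number of attempts is at most $1/\rho$, and hence $\E U\le41+17/\rho$.

After an error, each pass of the attempt starts with a crossing, and so causes a restart with probability at least $p_2$. Let $\nu$ be the number of passes of an attempt. Splitting according to the level of the error, we obtain for $1<z<1/q_2$
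\[
\E[z^\nu\one(\text{error})]\le\Big(1-\rho+\sum_{j\ge0}q_2^{j+1}(z^{j+1}-1)\Big)\frac{p_2z}{1-q_2z}.
\]
The right side tends to $1-\rho$ as $z\downarrow1$. Fix $z=z(p_2)>1$ for which it is at most $1-\rho/2$. The attempts are independent. So the total number $\Gamma$ of passes in attempts with an error satisfies $\E z^\Gamma\le\sum_{n\ge0}(1-\rho/2)^n=2/\rho$. In particular $\E\Gamma\le C$.

\emph{Combining the stages.} Stage 3 contains at most $J-k+\Gamma$ negative feedbacks, and each crossing is reported with probability $p_2$ given the past. Therefore
\[
\E K_\infty\le\E i^*+\frac{1+\E[J-k+\Gamma]}{p_2}\le\E i^*+\frac{J-\E i^*}{p_2}+C\stackrel{(a)}{\le}\Psi(H)+C,
\]
where $(a)$ uses \eqref{eq:grid}, \eqref{eq:istar}, and the fact that $x+(J-x)/p_2$ is nonincreasing in $x$. The whole run contains at most $2J+1+\Gamma$ negative feedbacks. So $K_\infty>B$ implies $\xi_1+\dots+\xi_B\le2J+1+\Gamma$. By the Chernoff and Markov inequalities,
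\[
\PP(K_\infty>B)\le e^{-p_2B/8}+\frac2\rho\,z^{2J+1-p_2B/2}.
\]
This is at most $1/H$ when $B\ge C\log H$. Part (i) now follows from \eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of (ii)]
We first show that $e_T\ge\Psi(T)-C$ for every integer $T\ge2$. Let $\mu=\log(2/q_1)$, and take $Y_0,\dots,Y_T$ from Theorem~\ref{thm:double}. Since $Y$ at most doubles at each crossing,
\begin{equation}\label{eq:first}
K_T\ge\log\log T-\log Y_0 .
\end{equation}

Suppose that $\mu<\log T$, and let $m=\lfloor\log\mu\rfloor$. Put $\sigma_i=\sum_{m<j\le i}\xi_j$. We claim that for $i\le K_T$, the value of $Y$ after $i$ crossings is at most
\[
Y_0\,\mu\,2^{\sigma_i}\Big(1+\sum_{m<j\le i}(1-\xi_j)2^{-\sigma_j}\Big).
\]
For $i\le m$ this holds because $2^i\le\mu$. For $i>m$ it follows by induction, since a reported crossing at most doubles $Y$ and a silent one adds at most $4\mu\le Y_0\mu$.

Let $V=\sum_{j>m}(1-\xi_j)2^{-\sigma_j}$. Each run of zeros of $\xi$ has mean length $q_2/p_2$, so $\Et[1+V]=1+2q_2/p_2\le2/p_2$. The claim and $Y_T\ge\log T$ give
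\[
\sigma_{K_T}\ge\log\frac{\log T}{\mu}-\log Y_0-\log(1+V).
\]
Since $\{K_T\ge j\}$ is independent of $\xi_j$, we have $\Et\sigma_{K_T}=p_2\Et(K_T-m)^+$. Also $\min\{K_T,m\}\ge m-\log Y_0$ by \eqref{eq:first}. Adding the two parts of $K_T$ and using Jensen's inequality,
\begin{equation}\label{eq:EK}
\Et K_T\ge\Psi(T)-1-\frac1{p_2}\log\frac2{p_2}-\frac2{p_2}\log\Et Y_0 .
\end{equation}
If $\mu\ge\log T$, then $\Psi(T)=\log\log T$, and \eqref{eq:EK} follows directly from \eqref{eq:first}.

Let $s=\Et S_T$. By Theorem~\ref{thm:double}(c),
\[
e_T\ge\Psi(T)-C+c_rs-\frac2{p_2}\log\big(C+2\log(2+s)\big).
\]
The sum of the last two terms is bounded below on $s\ge0$. Hence $e_T\ge\Psi(T)-C$.

As a function of $\log\log T$, the quantity $\Psi(T)$ is increasing with slope at most $1/p_2$. So $e_T\ge\Psi(H)-C$ for all $T\ge\sqrt H$. Since $\PP(\tau<\sqrt H)\le1/\sqrt H$ and $\Psi(H)\le\sqrt H/p_2$, part (ii) follows from \eqref{eq:low}.
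\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}\label{app:pos}
\begin{proof}[Proof of (i)]
The argument holds for every $p_2\in[0,1]$, with constants that do not depend on $p_2$. Call each run of RS an attempt. We always have $\ell\le\theta$. A \emph{false stop} occurs when a level ends with $n_j$ silences at an action $y\le\theta$. Given the past, level $j$ has a false stop with probability at most $M_jq_1^{n_j}\le1/(4M_j)$.

As long as the attempt has had no false stop, level $j$ starts with $\theta\in[\ell,\ell+w_j)$, contains at most $n_j$ crossings, and does not cause a restart. If the first false stop occurs at level $i$, all later actions of the attempt lie in $[\theta-w_i,\theta]$. The attempt then reaches level $j>i$ only if each of the levels $i,\dots,j-1$ has a false stop. This has probability at most $4^{i-j}w_j/w_i$.

Given its start, level $j<J$ has at most $M_j/p_1$ rounds without a crossing in expectation. Its expected contribution to $U$ in one attempt is thus at most
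\[
\frac{M_j}{p_1}\Big(w_j+\sum_{i<j}4^{i-j}\frac{w_j}{w_i}\,w_i\Big)\le\frac{4M_jw_j}{3p_1}.
\]
In the same way, level $J$ contributes at most $4Hw_J/3$. A restart requires a false stop at some level $i\le J-2$, so it has probability at most $\sum_i2^{-2^i-3}\le1/8$. Hence the expected number of attempts is at most $8/7$, and $\E U\le C$ by \eqref{eq:grid}.

Since $\prod_jM_j=2^h$, the number of crossings in an attempt is at most
\[
\sum_{j<J}n_j\le\frac{2\log H}{\log(1/q_1)}+CJ .
\]
A restarted attempt whose first false stop is at level $i$ has at most $\sum_{j<i}n_j\le C_12^i$ crossings, for some $C_1=C_1(p_1)$. Let $z=2^{1/(2C_1)}$, and let $\nu$ be the number of crossings in an attempt. Then
\[
\E[z^\nu\one(\text{restart})]\le\sum_{i\ge0}2^{2^{i-1}}2^{-2^i-3}\le\frac14 .
\]
So the total number $\Gamma$ of crossings in restarted attempts has $\E z^\Gamma\le4/3$. This gives $\E\Gamma\le C$, and $\PP(K_\infty>B)\le1/H$ for $B\ge C\log H$. Part (i) follows from \eqref{eq:up}.
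\end{proof}

\begin{proof}[Proof of (ii)]
Let $T$ be larger than a suitable constant, and put
\[
\kappa=\frac{2\log T-6\log\log T}{\log(1/q_1)},\qquad\eta=\frac1{\log T},\qquad A=\log^2T .
\]
We show that $e_T\ge\kappa-C$. We may assume $e_T\le\kappa$, so that $\Et S_T\le\Et D_T\le C\log T$.

Let $Q$ be the law of $T$ independent responses, each positive with probability $p_1$ and silent otherwise. A response sequence $s$ determines the actions. Call $\theta$ \emph{consistent} with $s$ if it is at least every action that received a positive feedback. The probability of $s$ given $\theta$ is $Q(s)q_1^{-K_T}$ if $\theta$ is consistent with $s$, and it is zero otherwise.

Let $\mathcal G$ be the set of consistent pairs $(\theta,s)$ with $\theta\le1-2\eta$, $D_T\le A$ and $K_T\le\kappa$. Let $\mathcal S$ be the set of sequences that occur in such a pair. If $s\in\mathcal S$, then every $\theta'\ge1-\eta$ is also consistent with $s$. Under $\theta'$, the sequence $s$ has probability at least $Q(s)$ and gives $S_T\ge T\eta-A\ge T\eta/2$. Hence
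\[
C\log T\ge\Et S_T\ge\frac{c_rL_c\eta}{2}\,Q(\mathcal S)\,\frac{T\eta}{2},
\]
and so $Q(\mathcal S)\le C\log^3T/T$. By \eqref{eq:leb},
\[
\Pt(\mathcal G)\le\tilde L\,q_1^{-\kappa}\,\frac{2A}{T}\,Q(\mathcal S)\le C\,\frac{T^2}{\log^6T}\cdot\frac{\log^2T}{T}\cdot\frac{\log^3T}{T}=\frac{C}{\log T}.
\]
Also $\Pt(\theta>1-2\eta)\le C/\log T$, and $\Pt(D_T>A)\le C/\log T$ by Markov's inequality. Thus $\Pt(K_T\le\kappa)\le C/\log T$, and $e_T\ge\kappa-C$.

By the monotonicity of $e_T$, and after enlarging $C$, we have for all $T\ge1$
\[
e_T\ge\frac{2\log\min\{T,H\}}{\log(1/q_1)}-C\log\log H .
\]
By \eqref{eq:low}, $\E(\log(H/\tau))^+\le\int_0^\infty2^{-x}dx<2$. Part (ii) follows by taking $T=\tau$ and averaging.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cross}}\label{app:cross}
\begin{proof}
For the upper bound we use the proof of Theorem~\ref{thm:pos}(i). A level of RS ends at its first negative feedback. So level $j$ of an attempt has at most $\min\{n_j,1/p_2\}\le C\min\{2^j,1/p_2\}$ crossings in expectation. We have
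\[
\min\{2^j,1/p_2\}\le\frac{2^{j+1}}{1+p_22^j}\le4\int_{2^{j-1}}^{2^j}\frac{dx}{1+p_2x},
\]
and $2^{J-1}\le\log H$. Summing over levels and attempts gives $\E K_\infty\le C\Delta(H)$. The other two terms of \eqref{eq:up} have bounded expectation, and $\Delta(H)\ge1$.

For the lower bound let $T=\lfloor H/2\rfloor$. Then $\PP(\tau\ge T)\ge1/2$. Also $\Delta(T)\ge\Delta(H)/2$ for large $H$, since $\Delta$ is concave in $\log H$. By \eqref{eq:low}, it suffices to show $e_T\ge\Delta(T)/C$. This is clear if $\Et S_T>\log T$, because $\Delta(T)\le\log T$.

Otherwise, Theorem~\ref{thm:double}(c) gives $\Et Y_0\le C\log\log T$. Let $\mu=\log(2/q_1)\ge1$ and $i=\lfloor\Delta(T)/(8\mu)\rfloor$. By Markov's inequality, with probability at least $1/2$ we have both
\[
Y_0\le4C\log\log T\qquad\text{and}\qquad\xi_1+\dots+\xi_i\le4p_2i .
\]
Suppose that these hold and that $K_T\le i$. Then parts (a) and (b) of Theorem~\ref{thm:double} give
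\[
\begin{split}
\log T\le2^{4p_2i}(Y_0+4\mu i)&\le\sqrt{1+p_2\log T}\,\Big(Y_0+\frac{\Delta(T)}2\Big)\\
&\le4C\sqrt{1+\log T}\,\log\log T+\frac{\log T}2,
\end{split}
\]
where the last step uses $\sqrt{1+x}\,\ln(1+x)\le x$. This is false for large $T$. Hence $K_T>\Delta(T)/(8\mu)$ with probability at least $1/2$, and $e_T\ge\Delta(T)/(16\mu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
\begin{proof}[Proof of (i)]
Consider the event $\xi_1+\dots+\xi_B\ge k$, which has probability $\pi_k$. Suppose that level $j<k$ starts with $\theta\in[\ell,\ell+d_j)$, after exactly $j$ negative feedbacks. The first action of the level above $\theta$ then receives a negative feedback within its $B$ repetitions. So the same statement holds for $j+1$, and by induction for all $j\le k$. The $k$th negative feedback comes no later than the $B$th crossing, and no crossing follows it. Thus the user never leaves. Since $d_j^2/d_{j+1}=R$ and $Hd_k\le R$,
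\[
X\le B+L_r\Big(\sum_{j<k}B\frac{d_j}{d_{j+1}}d_j+Hd_k\Big)\le B+L_r(kB+1)R\le CH^{1/2^k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Let $n=\lfloor H\rfloor$, so that $\gamma^{t-1}\ge1/e$ for $t\le n$. If $K_n>B$, then $X\ge r(\theta)H/e\ge c_r\theta H/e$. Hence
\begin{equation}\label{eq:f1}
\PP(X\le\Lambda,\ K_n>B)\le C\Lambda/H .
\end{equation}
Let $\mathcal E=\{X\le\Lambda,\ K_n\le B\}$. By \eqref{eq:round}, on $\mathcal E$ we have $D_n\le A$, where $A=B+e\Lambda/c_r\le C\Lambda$.

Let $\tau_j\le\infty$ be the round of the $j$th negative feedback. If $K_n\le B$ and $\tau_k\le n$, then $\xi_1+\dots+\xi_B\ge k$. Therefore
\begin{equation}\label{eq:f2}
\PP(\mathcal E,\ \tau_k\le n)\le\pi_k .
\end{equation}

Put $b=\lfloor H^{1/2^{k-1}}\rfloor$ and $t_j=b^{2^{j-1}}$, so that $t_k\le n$. If $\tau_k>n$, there is a first index $j\le k$ with $\tau_j>t_j$. The first $t_j$ rounds then contain exactly $j-1$ negative feedbacks. There are at most $t_1\cdots t_{j-1}=t_j/b$ possibilities for the set of rounds in which these occur.

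Fix $j$ and one such set. Let $Q$ be the law of $t_j$ independent responses that are negative in the rounds of the set, and in the other rounds are positive with probability $p_1$ and silent otherwise. Consider a response sequence $s$ whose negative feedbacks occur exactly in this set, and a threshold $\theta$ with $K_{t_j}\le B$. The probability of $s$ given $\theta$ is at most $q_1^{-B}Q(s)$. Indeed, only a silent crossing can have a likelihood ratio above one, and its ratio is at most $1/q_1$. By \eqref{eq:leb}, the probability that this set occurs together with $\mathcal E$ is at most $2L_hq_1^{-B}A/t_j$. Summing over the sets and over $j$,
\begin{equation}\label{eq:f3}
\PP(\mathcal E,\ \tau_k>n)\le\frac{2kL_hq_1^{-B}A}{b}\le\frac{C\Lambda}{H^{1/2^{k-1}}}.
\end{equation}
Adding \eqref{eq:f1}, \eqref{eq:f2} and \eqref{eq:f3} proves part (ii).
\end{proof}

\subsection{Miscellaneous result}
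\begin{theorem}\label{thm:double}
Let $p_1,p_2\in[0,1]$ and $\mu=\log(2/q_1)\in[1,\infty]$. For every deterministic policy and every integer $T\ge2$, there are random variables $4\le Y_0\le\dots\le Y_T$ with the following properties under $\Pt$.
\begin{enumerate}
\item[(a)] $Y_T\ge\log T$.
\item[(b)] If round $t$ is not a crossing, then $Y_t=Y_{t-1}$. If it is a crossing, then $Y_t\le2Y_{t-1}$. If it is a silent crossing, then also $Y_t\le Y_{t-1}+4\mu$.
\item[(c)] $\Et Y_0\le C+2\log(2+\Et S_T)$, where $C$ depends only on $\tilde L$.
\end{enumerate}
\end{theorem}
The variables $Y_t$ depend on the whole interaction. Parts (a) and (b) hold along almost every path, and they were used above only in that way.

\begin{proof}
Let $a_t=1/(8t\log^2(2t))$. Grouping $t$ in dyadic blocks gives $\sum_ta_t\le1/4$, and so $\prod_t(1-2a_t)\ge1/2$. Define a reference law $Q$ under which $\theta$ is uniform, and the responses are independent of $\theta$ and of each other. In round $t$ the response is negative, silent or positive with respective probabilities
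\[
a_t,\qquad a_t+(1-2a_t)q_1,\qquad(1-2a_t)p_1 .
\]
Let $Z_n$ be the density of $\Pt$ with respect to $Q$ for $\theta$ and the first $n$ responses. A round without a crossing contributes a factor of at most $1/(1-2a_t)$ to $Z_n$, and we put $g_t=0$ for it. A crossing contributes a factor of at most $2^{g_t}$, where
\[
g_t=\begin{cases}\log(1/a_t)&\text{if it is reported,}\\ \min\{\log(1/a_t),\mu\}&\text{if it is silent.}\end{cases}
\]
With $G_n=\sum_{t\le n}g_t$, this gives $Z_n\le2\tilde L\,2^{G_n}$.

By the convexity of $x\mapsto1/x$,
\[
\frac n{1+D_n}\le\frac1n\sum_{t\le n}\frac1{|\theta-y_t|+1/n}.
\]
Under $Q$ the actions are independent of $\theta$, so the right side has mean at most $2\ln(n+1)\le2\log(2n)$. Moreover, $D_n$ is determined by $\theta$ and the first $n-1$ responses. Therefore $W_n=n2^{-G_{n-1}}/(1+D_n)$ satisfies
\[
\Et W_n\le2\tilde L\,\Et\Big[\frac{n}{(1+D_n)Z_{n-1}}\Big]\le2\tilde L\,\E_Q\Big[\frac n{1+D_n}\Big]\le4\tilde L\log(2n).
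\]
Let $W=1+\sum_{j\ge0}(j+1)^{-3}W_{2^j}$, so that $\Et W\le1+8\tilde L$. Define
\[
\Phi_t=2^{14}+\log W+\log(2+S_T)+G_t+K_t,\qquad Y_t=\Phi_t+4\sqrt{\Phi_t}.
\]
Since $Y_0\le2\Phi_0$, part (c) follows from Jensen's inequality.

Fix $1\le t\le T$, and write $x=\log(2t)$ and $\Phi=\Phi_{t-1}$. Let $n$ be the power of two with $n\le t<2n$. Then $W_n\le Wx^3$, and
\[
1+D_n\le2+S_T+K_{t-1}\le(2+S_T)2^{K_{t-1}}.
\]
Taking logarithms in $2t<4n=4W_n2^{G_{n-1}}(1+D_n)$ gives $x\le\Phi+3\log x$. Since $\Phi\ge2^{14}$, this implies $x\le2\Phi$, and hence
\begin{equation}\label{eq:key}
\log(1/a_t)+1=x+2\log x+3\le\Phi+5\log(2\Phi)+3\le\Phi+\sqrt\Phi .
\end{equation}
For $t=T$ this yields $\log T\le Y_{T-1}\le Y_T$, which is part (a).

If round $t$ is not a crossing, then $\Phi_t=\Phi$. If it is a crossing, then \eqref{eq:key} gives $\Phi_t\le2\Phi+\sqrt\Phi\le3\Phi$, and so
\[
Y_t\le2\Phi+(1+4\sqrt3)\sqrt\Phi\le2Y_{t-1}.
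\]
If it is a silent crossing, then also $\Phi_t-\Phi\le\mu+1\le2\mu$. The map $u\mapsto u+4\sqrt u$ has derivative at most $2$ for $u\ge4$, so $Y_t\le Y_{t-1}+4\mu$. This proves part (b).
\end{proof}

\begin{thebibliography}{11}
\bibitem[Burnashev and Zigangirov(1974)]{bz}
Burnashev, M.~V., and Zigangirov, K.~Sh. (1974). An interval estimation problem for controlled observations. \emph{Problems of Information Transmission}, 10(3).

\bibitem[Cesa-Bianchi et~al.(2019)]{ccp}
Cesa-Bianchi, N., Cesari, T., and Perchet, V. (2019). Dynamic pricing with finitely many unknown valuations. In \emph{Algorithmic Learning Theory}. arXiv:1807.03288.

\bibitem[Feige et~al.(1994)]{feige}
Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. \emph{SIAM Journal on Computing}, 23(5).

\bibitem[Gretta and Price(2023)]{gp}
Gretta, L., and Price, E. (2023). Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840.

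\bibitem[Kalupahana et~al.(2026)]{kalu}
Kalupahana, K., Stradi, F.~E., Castiglioni, M., and Marchesi, A. (2026). Toward optimal regret in robust pricing: Decoupling corruption and time. arXiv:2605.08290.

\bibitem[Karp and Kleinberg(2007)]{kk}
Karp, R.~M., and Kleinberg, R. (2007). Noisy binary search and its applications. In \emph{ACM-SIAM Symposium on Discrete Algorithms}.

\bibitem[Kleinberg and Leighton(2003)]{kl}
Kleinberg, R., and Leighton, T. (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Lai and Robbins(1985)]{lr}
Lai, T.~L., and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1).

\bibitem[Rangi et~al.(2021)]{rangi}
Rangi, A., Franceschetti, M., and Tran-Thanh, L. (2021). Sequential choice bandits with feedback for personalizing users' experience. arXiv:2101.01572.

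\bibitem[Schmit and Johari(2018)]{schmit}
Schmit, S., and Johari, R. (2018). Learning with abandonment. In \emph{International Conference on Machine Learning}. arXiv:1802.08718.

\bibitem[Verd\'u(1990)]{verdu}
Verd\'u, S. (1990). On channel capacity per unit cost. \emph{IEEE Transactions on Information Theory}, 36(5).
\end{thebibliography}

\end{document}
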